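\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem,hyperref}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\mm}{\mathbf m}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bN}{\mathbf N}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bb}{\mathbf b}
\newcommand{\DD}{\mathcal D_{n,\zeta,\pimin}}
\newcommand{\dmod}{d_{\mathrm{model}}}
\newcommand{\tp}{\mathsf T}

\begin{document}

\title[Identification of product mixtures from any number of observables]
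{Identification of Mixtures of Discrete Product Distributions: Sample and Time
Complexity for Every Number of Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identification of a mixture of $k$ product distributions on
$n\ge 2k-1$ bits, when the $k$ conditional means of each bit are $\zeta$-separated.
Gordon, Jahn, Mazaheri, Rabani and Schulman achieved sample and time complexity
$(1/\zeta)^{O(k)}$. That bound is $k^{O(k)}$ at best, and does not decrease as $n$ grows.

We achieve sample and time complexity
\[
 \Bigl(1+\frac1{kn\zeta^2}\Bigr)^{O(k)},
\]
up to polynomial factors, and prove a lower bound of the same form for every $n$.
At $n=2k-1$ this closes the gap between the known bounds. For $\zeta=\Theta(1/k)$ the
complexity is $\exp(\Theta(k^2/n))$ up to polynomial factors. Identification takes
polynomial time once $n\zeta^2=\Omega(1/\log k)$, even though two sources may then be
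at total variation distance $o(1)$.

The algorithm applies tensor decomposition to features learned from the data. The main
step is an efficient construction of features that are as well conditioned, up to a
fixed power, as the lower bound permits.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem and our results.}
A hidden source $U\in[k]$ is drawn, and given $U$ the bits $X_1,\dots,X_n$ are drawn
independently. From samples of the bits we wish to recover the weights $\Pr(U=j)$ and
the means $\E(X_i\mid U=j)$ to within $\eps$. We assume that the weights are at least
$\pimin$, and that the $k$ means of each bit differ pairwise by at least $\zeta$.

Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite{GJMRS} solved this problem with
\[ (1/\zeta)^{O(k)}\pimin^{-O(1)}\eps^{-2}\log n \]
samples. Their algorithm separates the sources using $2k-1$ observables, and then reads
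off the means of the others. For $n=2k-1$ they proved a lower bound of
$(1/(k\zeta))^{\Omega(k)}$, which leaves a gap when $\zeta=k^{-1-o(1)}$. For larger $n$
one may ask how much the additional observables help, and whether an efficient
algorithm can obtain the full benefit.

We show that the answer is governed by the single quantity
\begin{equation}\label{eq:Gamma}
 \Gamma_n=\Bigl(1+\frac1{kn\zeta^2}\Bigr)^k .
\end{equation}
For every $n\ge2k-1$, and under the assumptions of~\cite{GJMRS}, our algorithm uses
\[ \bigl(\Gamma_n/(\zeta\pimin)\bigr)^{O(1)}\eps^{-2}\log n \]
samples, and its running time is $n$ times a bound of the same form
(Theorem~\ref{thm:main}). Conversely, if $\zeta\le1/(4k)$, $\pimin\le1/(2k)$ and
$\eps\le\zeta/2$, then $\Omega((\Gamma_n/\pimin)^{c}\eps^{-2})$ samples are necessary
for an absolute $c>0$ (Theorem~\ref{thm:lower}). In this range both complexities are
therefore $(\Gamma_n/(\pimin\eps))^{\Theta(1)}$, apart from the factors $\log n$ and
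$n\log n$. The table shows the case $\zeta=1/(4k)$, $\pimin=1/(2k)$, $\eps=\zeta/4$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Number of observables & Upper bound of~\cite{GJMRS} & This paper (samples and time)\\
\midrule
$n=2k-1$ & $\exp(O(k\log k))$ & $\exp(\Theta(k))$\\
$n=k^{1+a}$, $0<a<1$ & $\exp(O(k\log k))$ & $\exp(\Theta(k^{1-a}))$\\
$n=k^2/\log k$ & $\exp(O(k\log k))$ & $k^{\Theta(1)}$\\
\bottomrule
\end{tabular}
\end{center}

Different observables may order the sources differently. The mean vectors need not be
linearly independent, and their entries may equal $0$ or $1$.

\subsection{Related work and motivation.}
Feldman, O'Donnell and Servedio~\cite{FOS} and Chen and Moitra~\cite{CM} learn the
distribution of an arbitrary product mixture, with exponents of $n$ of order $k^3$ and
$k^2$ respectively. Tahmasebi, Motahari and Maddah-Ali~\cite{TMM} showed that $2k-1$
separated observables make the parameters identifiable and that fewer need not. Gordon,
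Mazaheri, Rabani and Schulman~\cite{GMRS} gave a quantitative identification algorithm.
Its improvement in~\cite{GJMRS} is, to our knowledge, the best earlier result under
separation alone. Exponential lower bounds go back to Rabani, Schulman and
Swamy~\cite{RSS}.

Polynomial algorithms are known under other hypotheses. Chaudhuri and Rao~\cite{CR}
cluster the samples. This requires sources with little overlap, which
$\zeta$-separation guarantees only when $n\zeta^2$ is large. Jain and Oh~\cite{JO} use
moments of order at most three, under rank and incoherence conditions on the means.

Our question arises whenever one can choose how many measurements to take on each
individual. As long as $\log k\ll1/(n\zeta^2)\ll k$, doubling $n$ essentially replaces
$\Gamma_n$ by its square root.

\subsection{Our methods.}
As in~\cite{GJMRS}, we split the observables into two groups and one extra bit, and
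decompose a tensor with two slices by the method of~\cite{LRA}. There each group is
represented by all its monomials, whose conditional means form the Hadamard extension.
For a large group there are too many monomials. We learn a smaller family of bounded
functions, in two stages.

The first stage builds a filter that keeps one source and suppresses all distant
sources. It works in rounds. Each round takes a random block of unused observables,
finds a subspace near the surviving means, and compares each sample with a fixed anchor
sample in that subspace. Repeated projection and distance testing appear in the work of
Vempala and Wang~\cite{VW}. Obtaining the subspace from correlations across a random
split of the coordinates is an idea of~\cite{CR}, where the differences between means
are assumed to be spread over many coordinates. Here the span of the means may contain
directions supported on very few coordinates. A determinant calculation from volume
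sampling~\cite{AB,DW} shows that a block of density $p$ is nevertheless good for $r$
sources with probability $\Omega(e^{-2pr})$. While many sources survive, separation
forces most of them to be far away, so a sparse block suffices. We choose the densities
so that all rounds succeed together with affordable probability.

The second stage uses polynomials of degree $r$ associated with an $r$-dimensional
subspace, where $r$ now bounds the number of nearby sources. These form a space of
dimension at most $4^r$. One of them isolates the chosen source and has small
coefficients. To show this we extend the rank-one test vectors of~\cite{GJMRS}, by
assigning a random block of observables to each source that must be cancelled.

\subsection{Comparison with the parametric case.}
For unit-variance Gaussians on the line, polynomial identification becomes possible at
separation of order $1/\sqrt{\log k}$; see~\cite{MV,Moitra} and the account
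in~\cite{QGRDZ}, which also treats low dimensions. Our threshold for $\zeta\sqrt n$ is
the same, although our means can span $k$ dimensions. Combining localization with
moment methods is also familiar for Gaussians~\cite{LL,QGRDZ}. Do and Dao~\cite{DoDao}
recently combined anchors with local Hermite expansions to obtain polynomial-time
density estimation. They split a Gaussian sample into conditionally independent views
with the same mean. We have no such replicates, and the noise variances depend on the
unknown means. This is why each round consumes fresh observables and uses a quadratic
form with zero diagonal.

\subsection{Organization.}
Section~\ref{sec:prelim} fixes notation and collects tools. Section~\ref{sec:alg}
gives the algorithm and the main theorem. The features are analyzed in
Section~\ref{sec:cond} and the decomposition in Section~\ref{sec:analysis}.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:disc} lists what
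remains open.

\section{Results and preliminaries}\label{sec:prelim}

\subsection{The $k$-MixProd problem}
Throughout, $k\ge2$. A model is a pair $(\pi,\mm)$ with $\pi_j=\Pr(U=j)$ and
$\mm_{ij}=\E(X_i\mid U=j)$. Following~\cite{GJMRS}, $\DD$ is the set of models with
\[
 \pi_j\ge\pimin,\qquad |\mm_{ij}-\mm_{il}|\ge\zeta\qquad(i\in[n],\ j\ne l),
\]
and error is measured by
\[
 \dmod((\pi,\mm),(\pi',\mm'))=\min_{\sigma}\ \max_{i,j}\
 \max\{|\pi_j-\pi'_{\sigma(j)}|,\ |\mm_{ij}-\mm'_{i\sigma(j)}|\},
\]
where $\sigma$ ranges over permutations of $[k]$. Necessarily $\pimin\le1/k$ and
$\zeta\le1/(k-1)$. We take the observables to be bits. An observable with values in
$[0,1]$ can be randomly rounded to a bit without changing the model.

We write $\mu_j$ for column $j$ of $\mm$ and $\E_j$ for expectation given $U=j$. The
restriction of a vector or matrix to the rows in $R$ is denoted by $[R]$. Norms are
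Euclidean or operator norms, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, $\sigma_k$
is the $k$th largest singular value, and $^+$ is the pseudoinverse.

Algorithms are given $k,\zeta,\pimin,\eps$. Time is counted in operations on real
numbers. Singular value decompositions and eigendecompositions are treated as exact
operations of polynomial cost.

\subsection{Hadamard extensions and feature maps}
\begin{definition}
A \emph{feature map} on $S\subseteq[n]$ is a function $\Phi:\{0,1\}^S\to[-1,1]^d$.
Its \emph{mean matrix} $\bA_\Phi\in\R^{d\times k}$ has columns $\E_j\Phi(X[S])$.
\end{definition}
If $\Phi$ lists all $2^{|S|}$ multilinear monomials, then $\bA_\Phi$ is the Hadamard
extension $\mathbb H(\mm[S])$. Appending features never decreases $\sigma_k(\bA_\Phi)$.

\subsection{Multilinear polynomials}
We identify a multilinear polynomial $g$ with its coefficient vector $(g_I)_I$, so that
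$\|g\|^2=\sum_I g_I^2$.

\begin{lemma}\label{lem:shift}
Let $g$ be multilinear of degree at most $r$, and let $\|u\|,\|u'\|\le\rho$.
\begin{enumerate}[label=(\alph*)]
\item $\|g(u+\cdot)\|\le e^{\sqrt r\rho}\|g\|$.
\item $|g(u)-g(u')|\le\sqrt r\,e^{\sqrt r\rho}\|g\|\,\|u-u'\|$.
\item If $\xi$ has independent centered coordinates of variance at most $1$, then
$\E g(u+\xi)=g(u)$ and $\E g(u+\xi)^2\le e^{2\sqrt r\rho}\|g\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the derivative in direction $u$ satisfies
\[
 \|\partial_ug\|^2=\sum_I\Bigl(\sum_{i\notin I}u_ig_{I\cup\{i\}}\Bigr)^2
 \le r\|u\|^2\|g\|^2 .
\]
Since $g(u+\cdot)=\exp(\partial_u)g$, this gives (a), and in particular
$|g(u)|\le e^{\sqrt r\rho}\|g\|$. Applying the last bound to $\partial_{u-u'}g$ along
the segment from $u'$ to $u$ gives (b). The monomials in $\xi$ are orthogonal and have
second moment at most $1$, so (c) follows from (a).
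\end{proof}

\subsection{Two standard inequalities}
Besides the inequalities of Chernoff, Hoeffding, Pinsker and Weyl, we use the following.

\begin{lemma}[Hanson--Wright inequality; see~\cite{RV}]\label{lem:HW}
There is an absolute $c>0$ such that, if $\xi$ has independent centered coordinates in
$[-2,2]$ and $M$ has zero diagonal, then for all $\theta>0$,
\[
 \Pr(|\xi^\tp M\xi|>\theta)\le
 2\exp\bigl(-c\min\{\theta^2/\|M\|_{\mathrm F}^2,\ \theta/\|M\|\}\bigr).
\]
\end{lemma}

\begin{lemma}[Wedin~\cite{Wedin}]\label{lem:Wedin}
Matrices $Y,Y'$ of the same size and rank satisfy
$\|Y^+-Y'^+\|\le2\|Y^+\|\,\|Y'^+\|\,\|Y-Y'\|$.
\end{lemma}

\section{The algorithm}\label{sec:alg}

\subsection{Reducing $k$-MixProd to tensor decomposition}\label{sec:reduce}
Let $S,T\subseteq\{2,\dots,n\}$ be disjoint. Let $\Phi$ and $\Psi$ be feature maps on
$S$ and $T$ whose mean matrices have rank $k$. Suppose that $\Phi$ contains the constant
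$1$ as coordinate $0$, and $x_i$ as coordinate $i$ for each $i\in S$. Define
\begin{equation}\label{eq:moments}
 \bC_0=\E[\Phi\Psi^\tp],\quad \bC_1=\E[(1+X_1)\Phi\Psi^\tp],\quad
 \bb_0=\E\Phi,\quad \bb_i=\E[X_i\Phi]\quad(i\in[n]\setminus S).
\end{equation}
Put $\lambda_j=1+\mm_{1j}$. Conditional independence gives
$\bC_0=\bA_\Phi\diag(\pi_j)\bA_\Psi^\tp$ and
$\bC_1=\bA_\Phi\diag(\lambda_j\pi_j)\bA_\Psi^\tp$. Hence
\[ \bN:=\bC_1\bC_0^+=\bA_\Phi\diag(\lambda_j)\bA_\Phi^+ . \]
When the $\lambda_j$ are distinct, the spectral projector of $\bN$ at $\lambda_j$ is
$\bQ_j=\bA_\Phi e_je_j^\tp\bA_\Phi^+$. Since $\bb_0=\bA_\Phi\pi$ and
$\bb_i=\bA_\Phi(\pi_j\mm_{ij})_j$, we obtain
\begin{equation}\label{eq:recover}
 \pi_j=(\bQ_j\bb_0)_0,\qquad
 \pi_j\mm_{ij}=\begin{cases}(\bQ_j\bb_0)_i,&i\in S,\\ (\bQ_j\bb_i)_0,&i\notin S.\end{cases}
\end{equation}
Algorithm~\ref{alg:id} evaluates these formulas on empirical moments.

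\begin{algorithm}[ht]
\caption{Identification (decomposition step adapted from~\cite{LRA,GJMRS})}\label{alg:id}
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item Put $s=\min\{\lfloor(n-1)/2\rfloor,\lceil\zeta^{-2}\rceil\}$. Choose disjoint
$S,T\subseteq\{2,\dots,n\}$ of size $s$.
\item Run Algorithm~\ref{alg:feat} on $S$ and on $T$ to get $\Phi$ and $\Psi$. Append
$1$ and the $x_i$, $i\in S$, to $\Phi$.
\item From new samples, compute empirical versions $\tilde\bC_0,\tilde\bC_1,\tilde\bb_i$
of~\eqref{eq:moments}.
\item Let $\hat\bC_0$ be a best rank-$k$ approximation of $\tilde\bC_0$, and put
$\tilde\bN=\tilde\bC_1\hat\bC_0^+$.
\item Compute the spectral projectors $\tilde\bQ_j$ of the $k$ eigenvalues of
$\tilde\bN$ of largest modulus. Output the $(\tilde\pi,\tilde\mm)$ given
by~\eqref{eq:recover}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2k-1$,
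$\eps\in(0,1)$ and $(\pi,\mm)\in\DD$, and put
\[ B=\Bigl(\frac{\Gamma_n}{\zeta\pimin}\Bigr)^C . \]
Using $O(B\eps^{-2}\log n)$ samples and time $O(B\eps^{-2}n\log n)$,
Algorithm~\ref{alg:id} outputs $(\tilde\pi,\tilde\mm)$ such that, with probability at
least $0.9$,
\begin{equation}\label{eq:goal}
 \dmod((\pi,\mm),(\tilde\pi,\tilde\mm))<\eps .
\end{equation}
Moreover, \eqref{eq:goal} holds for every model $(\tilde\pi,\tilde\mm)$ with $k$
sources, separated or not, whose distribution on $\{0,1\}^n$ is within total variation
distance $\eps/B$ of that of $(\pi,\mm)$.
\end{theorem}

\begin{corollary}\label{cor:min}
For $n=2k-1$, identification is possible with sample and time complexity
$(3/(k\zeta))^{O(k)}\pimin^{-O(1)}\eps^{-2}$.
\end{corollary}

\begin{corollary}\label{cor:poly}
For every $n\ge2k-1$, identification is possible in time
$\exp(O(1/(n\zeta^2)))\,(\zeta\pimin)^{-O(1)}\eps^{-2}n\log n$. This is polynomial in
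$n,1/\pimin,1/\eps$ when $n\zeta^2=\Omega(1/\log k)$.
\end{corollary}

\begin{corollary}\label{cor:subset}
If only a known set of $n'\ge2k-1$ observables is $\zeta$-separated, then
Theorem~\ref{thm:main} holds with $\Gamma_{n'}$ in place of $\Gamma_n$.
\end{corollary}

The theorem and its corollaries are proved in Section~\ref{sec:analysis}.

\subsection{Learning the features}\label{sec:params}
We use three absolute constants, chosen in this order: a sufficiently large
$c_1\ge128$, then $c_2=200(8c_1+2)$, then a sufficiently large $K$. For a set $S$ of
$s$ observables, put
\[
 L=\frac1{s\zeta^2},\qquad \Lambda=\ln\frac{s\Gamma_s}{\pimin},\qquad H=K\Lambda,\qquad
 r_*=\min\bigl\{k,\ 2+\lfloor\sqrt{24c_2HL}\rfloor\bigr\}.
\]
Starting from $r_0=k$, define
\begin{equation}\label{eq:schedule}
 \kappa_t=\max\{1,r_t/H\},\qquad
 p_t=\frac{\kappa_t^{-5/4}}{100}+\frac{32r_t}s,\qquad
 \theta_t=c_1H\sqrt{\kappa_t}.
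\end{equation}
If $r_t>H$, continue with $r_{t+1}=\lfloor H\kappa_t^{7/8}/2\rfloor$. Otherwise stop,
and call this last index $t_*$.

For $u\in\R^R$ let $h(u)=(\prod_{i\in I}u_i)_{I\subseteq R,\,|I|\le r_*}$. Thus
$g(u)=\langle g,h(u)\rangle$ for multilinear $g$ of degree at most $r_*$. To an
orthogonal projector $\Pi$ on $\R^R$ we associate the space of polynomials
\[ \mathcal W(\Pi)=\operatorname{span}\{h(u):u\in\operatorname{range}\Pi\}. \]
Finally, $\clip(z)$ is the point of $[-1,1]$ nearest to $z$.

\begin{algorithm}[ht]
\caption{Constructs a feature map on $S$}\label{alg:feat}
\raggedright
\textbf{Subroutine} \textsc{Project}$(F,w,r,p)$. Put each $i\in F$ into $R$
independently with probability $p$, and let $\bar R=F\setminus R$. If $|R|<r$, abandon
the current trial. Let $\tilde C$ be the average of $w(x)\,x[R]\,x[\bar R]^\tp$ over
$\lceil e^{3H}\rceil$ new samples. Return $R$ and the orthogonal projector $\Pi$ onto
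$r$ leading eigenvectors of $\tilde C\tilde C^\tp$.

\medskip
If $s<1000k$, output all $2^s$ monomials. Otherwise output all the features produced by
$\lceil e^{2H}\rceil$ independent trials of the following steps.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item Draw a sample $y$, the \emph{anchor}. Set $F\gets S$ and $w\gets1$.
\item For $t=0,\dots,t_*$: let $(R,\Pi)\gets\textsc{Project}(F,w,r_t,p_t)$, let $M$ be
$\Pi$ with its diagonal set to zero, and update
\[
 w(x)\gets w(x)\cdot\mathbf 1\bigl\{(x-y)[R]^\tp M\,(x-y)[R]\le\theta_t\bigr\},
 \qquad F\gets F\setminus R .
\]
\item Let $(R,\Pi)\gets\textsc{Project}(F,w,r_*,1/2)$, and compute an orthonormal
basis $(b_a)$ of $\mathcal W(\Pi)$.
\item Produce the features
$\phi_a(x)=w(x)\clip\bigl(e^{-H/2}\,b_a(x[R]-\Pi y[R])\bigr)$.
\end{enumerate}
\end{algorithm}

\subsection{Annotated steps of the algorithm}
Consider a trial of Algorithm~\ref{alg:feat} whose anchor comes from source $j$.
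\begin{itemize}
\item \textsc{Project} finds a subspace close to the means of the sources that pass the
current filter $w$ (Lemma~\ref{lem:project}).
\item In Step 2, round $t<t_*$ reduces the number of relevant sources from $r_t$ to
$r_{t+1}$. The last round confines them to distance $O(\sqrt H)$ from source $j$
(Lemma~\ref{lem:round}).
\item Steps 3 and 4 produce features whose span contains an approximately unbiased
estimator of the indicator of $U=j$ (Lemma~\ref{lem:isolate}). The basis is stored
implicitly (Section~\ref{sec:finish}).
\end{itemize}
A trial may succeed only with small probability. We never need to recognize the
successful trials, since extra features cannot decrease $\sigma_k$.

\section{The condition number bound}\label{sec:cond}

\begin{theorem}\label{thm:features}
Let $S$ consist of $s\ge k-1$ observables, all $\zeta$-separated, and let all weights be
at least $\pimin$. Algorithm~\ref{alg:feat} uses $e^{O(\Lambda)}$ samples and time. Its
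output $\Phi$ has $e^{O(\Lambda)}$ coordinates and can be evaluated in time
$e^{O(\Lambda)}$. With probability at least $0.99$,
\[ \sigma_k(\bA_\Phi)\ge e^{-O(\Lambda)}=\Bigl(\frac{\pimin}{s\Gamma_s}\Bigr)^{O(1)} . \]
\end{theorem}

Until Section~\ref{sec:finish} we fix a source $j$ and write $v_l=\mu_l-\mu_j$, with
entries $v_{il}$.

\subsection{Two consequences of separation}
In any row $i$, the $a$th smallest of the numbers $|v_{il}|$, $l\ne j$, is at least
$\lceil a/2\rceil\zeta\ge a\zeta/2$. Both of the next lemmas average this fact over rows.

\begin{lemma}\label{lem:count}
Let $\nu_i\ge0$ $(i\in S)$ have sum $W>0$. At most $1+\sqrt{12\theta/(W\zeta^2)}$
sources $l$ satisfy $\sum_i\nu_iv_{il}^2\le\theta$.
\end{lemma}
\begin{proof}
If $q$ sources other than $j$ satisfy the inequality, then summing over them gives
$q\theta\ge W\sum_{a=1}^q(a\zeta/2)^2\ge W\zeta^2q^3/12$.
\end{proof}

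\begin{lemma}\label{lem:interp}
Let $r\ge2$, let $j\in J\subseteq[k]$ with $|J|\le r$, and let $R\subseteq S$ with
$|R|\ge r-1$. There is a multilinear polynomial $g$ on $\R^R$ of degree less than $r$
such that $g(v_l[R])=\delta_{jl}$ for $l\in J$ and
\[ \|g\|\le8^r\Bigl(1+\frac1{r|R|\zeta^2}\Bigr)^{r/2}. \]
\end{lemma}
\begin{proof}
Let $\beta=\lfloor|R|/(r-1)\rfloor\ge|R|/(2r)$. Choose, uniformly at random, disjoint
blocks $R_l\subseteq R$ of size $\beta$ for $l\in J\setminus\{j\}$. The polynomial
\[
 g(u)=\prod_{l\in J\setminus\{j\}}
 \Bigl(1-\frac{\langle u[R_l],v_l[R_l]\rangle}{\|v_l[R_l]\|^2}\Bigr)
\]
takes the required values. Since the blocks are disjoint, it is multilinear and
$\|g\|^2=\prod_l(1+\|v_l[R_l]\|^{-2})$. The function $\ln(1+1/z)$ is convex and
decreasing, and $\|v_l[R_l]\|^2$ is the average of $\beta v_{il}^2$ over $i\in R_l$.
Therefore
\[
 \E\ln\|g\|^2\le\frac1{|R|}\sum_{i\in R}\ \sum_{l\in J\setminus\{j\}}
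 \ln\Bigl(1+\frac1{\beta v_{il}^2}\Bigr)
 \le\sum_{a=1}^r\ln\Bigl(1+\frac{8r}{|R|a^2\zeta^2}\Bigr).
\]
The argument of the last logarithm is at most $8(r/a)^2(1+1/(r|R|\zeta^2))$. As
$r^r/r!\le e^r$ and $8e^2<64$, some choice of blocks satisfies the bound.
\end{proof}

\subsection{The schedule}\label{sec:sched}
From here through Section~\ref{sec:isolate} assume $s\ge1000k$. In these subsections
the constants in $O(\cdot)$ do not depend on $K$. We have $H\ge K$, and each of
$s,k,1/\pimin,\Gamma_s$ is at most $e^{H/K}$. So for large $K$, any fixed polynomial in
these quantities and $H$ is at most $e^{H/100}$. We use this without further comment.

From $\ln\Gamma_s=k\ln(1+L/k)\ge\min\{k,L\}\ln2$ and $\zeta\le2/k$ we get
\begin{equation}\label{eq:minkL}
 \min\{k,L\}\le2\Lambda,\qquad k^2/s\le\min\{k,4L\}\le8\Lambda,\qquad r_*=O(H/\sqrt K).
\end{equation}
Define error levels by $\Delta_0=e^{-H}$ and $\Delta_{t+1}=(10r_t)^5\Delta_t$.

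\begin{lemma}\label{lem:sched}
For $t\le t_*$ we have $2\le r_t\le k$. Moreover,
\[
 t_*=O(\ln H),\qquad\sum_{t\le t_*}p_t\le\frac14,\qquad
 \sum_{t\le t_*}p_tr_t\le\frac H{10},\qquad\Delta_{t_*+1}\le e^{-0.9H}.
\]
\end{lemma}
\begin{proof}
For $t<t_*$ we have $\kappa_t=r_t/H>1$ and $2\le r_{t+1}\le r_t/2$. Hence
$\sum r_t\le2k$, $\sum r_t^2\le2k^2$, and
$\sum\kappa_t^{-1/4}\le1+(1-2^{-1/4})^{-1}<8$. Thus $\sum p_t\le0.08+0.064$. Using
$r_t\le\kappa_tH$ and~\eqref{eq:minkL},
\[ \sum p_tr_t\le0.08H+64k^2/s\le0.08H+512\Lambda\le H/10 . \]
Next, $\ln\kappa_t\le(7/8)^t\ln k$, and $\kappa_t\le2$ implies $t_*\le t+1$. Since
$\ln k\le H$, this gives $t_*=O(\ln H)$. Finally,
$\sum5\ln(10r_t)\le40\ln k+O(\ln^2H)\le H/10$.
\end{proof}

The \emph{state} of a trial is the pair $(F,w)$. The filter $w$ takes values in
$\{0,1\}$ and depends only on coordinates in $S\setminus F$. The weight of source $l$
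after filtering is $\omega_l=\pi_l\E_lw$.

\begin{definition}
A state is \emph{$(r,\Delta)$-concentrated} if there is a set $J\ni j$ with $|J|\le r$
and $\sum_{l\notin J}\omega_l\|v_l[F]\|^2\le\Delta$.
\end{definition}
The initial state is $(r_0,\Delta_0)$-concentrated, with $J=[k]$.

\subsection{Finding a subspace}
In part (c) of the next lemma the loss depends on $r$ alone. A loss polynomial in $s$
or $1/\pimin$ could not be afforded in every round.

\begin{lemma}\label{lem:project}
Suppose that $|F|\ge s/2$ and that the state is $(r,\Delta)$-concentrated, where
$2\le r\le k$ and $\Delta\ge e^{-H}$. Let $32r/s\le p\le1/2$ and $pr\le H/10$. With
probability at least $e^{-2pr}/8$, the call \textsc{Project}$(F,w,r,p)$ returns
$(R,\Pi)$ such that
\begin{enumerate}[label=(\alph*)]
\item $ps/4\le|R|\le2ps$;
\item $\|v_l[F]\|^2\le(2/p)(\|v_l[R]\|^2+H)$ for every $l$;
\item $\sum_l\omega_l\|(I-\Pi)\mu_l[R]\|^2\le10r^2\Delta$.
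\end{enumerate}
\end{lemma}
\begin{proof}
By Chernoff's bound, (a) fails with probability at most $2e^{-ps/16}$. This is at most
$e^{-2pr}/8$, because $ps\ge64$ and $r\le s/1000$. Note that (a) implies $|R|\ge r$.

The variable $Z=\|v_l[R]\|^2$ is a sum of independent $[0,1]$-valued terms, so
$\E e^{-Z}\le e^{-\E Z/2}$, where $\E Z=p\|v_l[F]\|^2$. By Markov's inequality and a
union bound, (b) fails with probability at most $ke^{-H}\le e^{-2pr}/8$.

Let $A\in\R^{F\times k}$ have columns $\sqrt{\omega_l}\,\mu_l[F]$. Replacing $\mu_l$ by
$\mu_j$ for $l\notin J$ gives a matrix of rank at most $r$ within Frobenius distance
$\sqrt\Delta$ of $A$. Truncating the singular value decomposition therefore gives
\[ A=A_1+A_2,\qquad A_1A_2^\tp=0,\qquad\|A_2\|_{\mathrm F}^2\le\Delta, \]
where the columns of $A_1$ lie in the range of a matrix $V\in\R^{F\times r}$ with
orthonormal columns.

Put $G=V[\bar R]^\tp V[\bar R]$, so that $0\preceq G\preceq I$. By Cauchy--Binet,
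\[ \E\det G=\sum_{I\subseteq F,\ |I|=r}(1-p)^r\det(V[I])^2=(1-p)^r . \]
The same calculation with one column of $V$ deleted gives $\E\tr\adj G=r(1-p)^{r-1}$.
Let $\mathcal E$ be the event $\lambda_{\min}(G)\ge1/(4r)$. We always have
$\det G\le1$, and outside $\mathcal E$ we have $\det G\le(\tr\adj G)/(4r)$. Hence
\[ \Pr(\mathcal E)\ge(1-p)^r-\tfrac14(1-p)^{r-1}\ge\tfrac12(1-p)^r\ge\tfrac12e^{-2pr}. \]
So (a), (b) and $\mathcal E$ hold together with probability at least $e^{-2pr}/4$. Fix
such an $R$. The matrix $Q=V[R]G^{-1}V[\bar R]^\tp$ satisfies $A_1[R]=QA_1[\bar R]$ and
$\|Q\|\le2\sqrt r$.

The functions $w$, $X[R]$ and $X[\bar R]$ use disjoint coordinates. Thus
\[
 \E\tilde C=A[R]A[\bar R]^\tp=C'+A_2[R]A_2[\bar R]^\tp,\qquad
 C':=A_1[R]A_1[\bar R]^\tp .
\]
Also $\E\|\tilde C-\E\tilde C\|_{\mathrm F}^2\le s^2e^{-3H}$. With probability at least
$1/2$ we therefore have $\|\tilde C-\E\tilde C\|\le e^{-H}$, and so
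$\|\tilde C-C'\|\le2\Delta$. As $C'$ has rank at most $r$, this implies
$\|(I-\Pi)\tilde C\|=\sigma_{r+1}(\tilde C)\le2\Delta$ and $\|(I-\Pi)C'\|\le4\Delta$.
Since $A_1[R]A_1[R]^\tp=C'Q^\tp$,
\[ \|(I-\Pi)A_1[R]\|^2=\|(I-\Pi)C'Q^\tp(I-\Pi)\|\le8\sqrt r\,\Delta . \]
The left side of (c) equals
$\|(I-\Pi)A_1[R]\|_{\mathrm F}^2+\|(I-\Pi)A_2[R]\|_{\mathrm F}^2$, which is at most
$(8r^{3/2}+1)\Delta$.
\end{proof}

\subsection{One round of filtering}
In this subsection and the next, probabilities are conditional on the anchor coming
from source $j$ and on the history of the trial so far. That history involves $y$ only
through its coordinates in $S\setminus F$. So when \textsc{Project} returns $(R,\Pi)$,
the vector $y[R]$ still has independent coordinates with mean $\mu_j[R]$.

\begin{lemma}\label{lem:round}
Suppose that round $t$ starts in an $(r_t,\Delta_t)$-concentrated state with
$|F|\ge s/2$ and $\omega_j\ge\pimin/2$. With probability at least $e^{-2p_tr_t}/16$,
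the new state $(F',w')$ satisfies
\[
 |F'|\ge|F|-2p_ts,\qquad\omega'_j\ge(1-e^{-3H})\omega_j,\qquad
 \sum_{l\notin J'}\omega'_l\|v_l[F']\|^2\le\Delta_{t+1}
\]
for a set $J'\ni j$ with the following property. If $t<t_*$, then $|J'|\le r_{t+1}$.
If $t=t_*$, then $\|v_l[F']\|^2\le c_2H$ for all $l\in J'$.
\end{lemma}
\begin{proof}
Drop the index $t$. By Lemma~\ref{lem:sched}, Lemma~\ref{lem:project} applies; assume
its conclusions. Part (c) and $10r^2\Delta\le e^{-0.9H}\le\omega_j$ give
\begin{equation}\label{eq:muj}
 \|(I-\Pi)\mu_j[R]\|\le1 .
\end{equation}
Define
\[ q_l=\sum_{i\in R}(1-\Pi_{ii})v_{il}^2,\qquad J'=\{l:q_l\le8\theta\}. \]
Since $\tr\Pi=r$ and $|v_{il}|\le1$, we have $\|v_l[R]\|^2\le q_l+r$. Part (b) then gives
\begin{equation}\label{eq:compare}
 \|v_l[F]\|^2\le200\kappa^{5/4}(q_l+r+H).
\end{equation}

\emph{The set $J'$.} If $t=t_*$, then $\kappa=1$ and $r\le H$, so~\eqref{eq:compare}
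is at most $c_2H$ for $l\in J'$. If $t<t_*$, then $k>H$, so $L\le2H/K$
by~\eqref{eq:minkL}. The weights $1-\Pi_{ii}\ge0$ have sum
$|R|-r\ge ps/8\ge s\kappa^{-5/4}/800$. By Lemma~\ref{lem:count},
\[ |J'|\le1+O(\sqrt{HL})\,\kappa^{7/8}\le1+H\kappa^{7/8}/4\le r_{t+1}. \]

Call a source $l\notin J'$ \emph{visible} if $\|(I-\Pi)v_l[R]\|^2\le q_l/2$, and
\emph{hidden} otherwise.

\emph{Source $j$ passes and visible sources fail.} Draw $x$ from source $l$,
independently of $y$. Write $(x-y)[R]=v+\xi$ with $v=v_l[R]$. The test statistic is
\[ Z=v^\tp Mv+2\langle Mv,\xi\rangle+\xi^\tp M\xi . \]
Here $M=\Pi-D$, where $D$ is the diagonal part of $\Pi$. So $\|M\|\le1$ and
$\|M\|_{\mathrm F}^2\le r\le\kappa H$. For large $c_1$, Lemma~\ref{lem:HW} gives
$\Pr(|\xi^\tp M\xi|>\theta)\le e^{-4H}$. In particular $\Pr(Z>\theta)\le e^{-4H}$ when
$l=j$.

If $l$ is visible, then $M=(I-D)-(I-\Pi)$ gives $v^\tp Mv\ge q_l/2$ and
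$\|Mv\|\le2\sqrt{q_l}$. By Hoeffding's inequality over the coordinates of $x$ and $y$,
\[
 \Pr(\langle Mv,\xi\rangle\le-q_l/8)\le\exp\Bigl(-\frac{(q_l/8)^2}{\|Mv\|^2}\Bigr)
 \le e^{-q_l/256}\le e^{-4H}.
\]
So $Z\ge q_l/4-\theta>\theta$, except with probability $2e^{-4H}$.

These error probabilities, taken over both $x$ and $y$, sum to at most $2ke^{-4H}$. By
Markov's inequality, with probability at least $1/2$ over $y[R]$, each error probability
over $x$ is at most $4ke^{-4H}\le e^{-3H}$. Fix such a $y[R]$. The new test and $w$ use
disjoint coordinates, so $\omega'_j\ge(1-e^{-3H})\omega_j$ and
\[ \sum_{l\text{ visible}}\omega'_l\|v_l[F']\|^2\le se^{-3H}\le\Delta . \]

\emph{Hidden sources are already light.} If $l$ is hidden, then~\eqref{eq:muj} gives
\[ \|(I-\Pi)\mu_l[R]\|\ge\sqrt{q_l/2}-1\ge\sqrt{q_l}/2 . \]
Since $\kappa\le r$ and $q_l\ge H\ge1$, inequality~\eqref{eq:compare} gives
$\|v_l[F]\|^2\le400r^3q_l$. By part (c),
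\[
 \sum_{l\text{ hidden}}\omega'_l\|v_l[F']\|^2
 \le1600r^3\sum_l\omega_l\|(I-\Pi)\mu_l[R]\|^2\le16000\,r^5\Delta .
\]
The visible and hidden sources together contribute at most $(10r)^5\Delta=\Delta_{t+1}$.
\end{proof}

\subsection{Isolating a source}\label{sec:isolate}
\begin{lemma}\label{lem:isolate}
Suppose that after Step 2 we have $|F|\ge s/2$, $\omega_j\ge\pimin/2$, and
\[
 \sum_{l\notin J}\omega_l\|v_l[F]\|^2\le e^{-0.9H},\qquad
 \text{where }J=\{l:\|v_l[F]\|^2\le c_2H\}.
\]
With probability at least $e^{-r_*}/16$, the features of the trial have a linear
combination $f_j$, with coefficient vector of norm at most $e^H$, such that
\begin{equation}\label{eq:dual}
 |\pi_l\E_lf_j-\delta_{jl}|\le\frac1{2k}\qquad\text{for all }l\in[k].
\end{equation}
\end{lemma}
\begin{proof}
Write $r=r_*$. Lemma~\ref{lem:count} gives $|J|\le r$. So Lemma~\ref{lem:project}
applies with $p=1/2$ and $\Delta=e^{-0.9H}$. With probability at least $e^{-r}/8$, we
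get $|R|\ge s/8$ and
\begin{equation}\label{eq:final}
 \sum_l\omega_l\|(I-\Pi)\mu_l[R]\|^2\le e^{-0.8H}.
\end{equation}
In particular~\eqref{eq:muj} holds. Also $\E\|\Pi(y-\mu_j)[R]\|^2\le r/4$, so
$\|\Pi(y-\mu_j)[R]\|\le\sqrt r$ with conditional probability at least $1/2$. Assume
these events and put $u_l=\mu_l[R]-\Pi y[R]$. For $l\in J$,
\[ \|u_l\|\le\rho:=\sqrt{c_2H}+1+\sqrt r . \]
By~\eqref{eq:minkL}, $\sqrt r\rho=O(H/K^{1/4})$.

Take $g$ from Lemma~\ref{lem:interp}. Since $(1+L/r)^r$ increases with $r$,
\[ \|g\|\le8^r(1+8L/r)^{r/2}\le8^r(1+L/r)^{4r}\le8^r\Gamma_s^4 . \]
The polynomial $g_1(u)=g(u-u_j)$ satisfies $g_1(u_l)=\delta_{jl}$ for $l\in J$. Put
$\Omega=e^{H/100}$. For large $K$, Lemma~\ref{lem:shift}(a) and the preceding bounds give
\[ \|g_1\|\le\Omega,\qquad\sqrt r\,e^{\sqrt r\rho}\le\Omega,\qquad4^r\le\Omega . \]

Let $g_2=\sum_a\alpha_ab_a$ be the orthogonal projection of $g_1$ onto
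$\mathcal W(\Pi)$. On the range of $\Pi$, the map $h$ is a vector-valued polynomial of
degree at most $r$ in $r$ variables. So $\dim\mathcal W(\Pi)\le\binom{2r}r\le4^r$, and
$\|\alpha\|_1\le\Omega^2$. The difference $g_1-g_2$ has norm at most $\Omega$ and
vanishes on the range of $\Pi$. Applying Lemma~\ref{lem:shift}(b) to it at $u_l$ and
$\Pi u_l$ gives
\begin{equation}\label{eq:g2}
 |g_2(u_l)-\delta_{jl}|\le\Omega^2\|(I-\Pi)\mu_l[R]\|\qquad(l\in J).
\end{equation}

Put $\tau=e^{H/2}$ and $f=\tau\sum_a\alpha_a\phi_a$. Let $l\in J$. By
Lemma~\ref{lem:shift}(c), under source $l$ the variable $b_a(X[R]-\Pi y[R])$ has mean
$b_a(u_l)$ and second moment at most $\Omega^2$. It is independent of $w(X)$. Since
$|z-\tau\clip(z/\tau)|\le z^2/\tau$, we get
$|\pi_l\E_lf-\omega_lg_2(u_l)|\le\Omega^4/\tau$. With~\eqref{eq:final}
and~\eqref{eq:g2}, this gives
\[ |\pi_l\E_lf-\omega_j\delta_{jl}|\le\Omega^4/\tau+\Omega^2e^{-0.4H}\le e^{-H/3}. \]
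If $l\notin J$, then $\omega_l\le e^{-0.9H}$ and $|\phi_a|\le w$. Hence
$|\pi_l\E_lf|\le\omega_l\tau\Omega^2\le e^{-H/3}$.

Take $f_j=f/\omega_j$. Its coefficient norm is at most $2\tau\Omega^2/\pimin\le e^H$,
and its error in~\eqref{eq:dual} is at most $2e^{-H/3}/\pimin\le1/(2k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features}}\label{sec:finish}
\emph{The case $s<1000k$.} Here $L\ge k^2/(4s)\ge k/4000$. So $k$ and $s$ are
$O(\ln\Gamma_s)$, and $2^s=e^{O(\Lambda)}$. For each $j$, apply Lemma~\ref{lem:interp}
with $J=[k]$, $r=k$ and $R=S$. The coefficient vectors of the $k$ polynomials
$g(\,\cdot-\mu_j[S])$ are the rows of a left inverse of $\mathbb H(\mm[S])$. By
Lemma~\ref{lem:shift}(a),
\[
 \sigma_k(\mathbb H(\mm[S]))\ge k^{-1/2}e^{-\sqrt{ks}}\,8^{-k}\,\Gamma_s^{-1/2}
 =e^{-O(\Lambda)} .
\]

\emph{The case $s\ge1000k$.} Fix $j$. Suppose that the anchor of a trial comes from
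source $j$, and that every round so far has satisfied the conclusion of
Lemma~\ref{lem:round}. Then Lemma~\ref{lem:sched} gives $|F|\ge s/2$ and
$\omega_j\ge\pi_j(1-(t_*+1)e^{-3H})\ge\pimin/2$. So the hypotheses of the next round
hold. After round $t_*$ the hypotheses of Lemma~\ref{lem:isolate} hold, because
$J'\subseteq J$. A trial therefore yields $f_j$ with probability at least
\[
 \pimin\,16^{-(t_*+2)}\exp\Bigl(-2\sum_{t\le t_*}p_tr_t-r_*\Bigr)\ge e^{-H}.
\]
With probability at least $1-k\exp(-e^H)\ge0.99$, every $j$ has a successful trial. Let
$Y$ have the coefficient vectors of the $f_j$ as rows. Then $\|Y\|\le\sqrt k\,e^H$,
and~\eqref{eq:dual} gives $\|Y\bA_\Phi\diag(\pi)-I\|\le1/2$. Hence
$\sigma_k(\bA_\Phi)\ge e^{-H}/(2\sqrt k)$.

\emph{Cost.} Only the basis of $\mathcal W(\Pi)$ needs comment. Write $r=r_*$, and let
the columns of $V\in\R^{R\times r}$ span the range of $\Pi$. Expand
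$h(Vz)=\sum_{|\gamma|\le r}z^\gamma h_\gamma$. The vectors $h_\gamma$, at most $4^r$ in
number, span $\mathcal W(\Pi)$. The inner products
$\langle h_\gamma,h_{\gamma'}\rangle$ and $\langle h_\gamma,h(u)\rangle$ are the
coefficients of $z^\gamma z'^{\gamma'}$ and of $z^\gamma$, respectively, in
\[
 \prod_{i\in R}\bigl(1+(Vz)_i(Vz')_i\bigr)\qquad\text{and}\qquad
 \prod_{i\in R}\bigl(1+(Vz)_iu_i\bigr).
\]
We multiply these out one factor at a time, discarding terms of degree above $r$ in $z$
or in $z'$. This takes $2^{O(r)}s$ operations. Gram--Schmidt then expresses the $b_a$
as combinations of the $h_\gamma$, and each $b_a(u)$ can be evaluated in $2^{O(r)}s$
operations. All other steps cost $e^{O(H)}$, and $H=K\Lambda$ with $K$ absolute. \qed

\section{Analysis of the algorithm}\label{sec:analysis}

The stability of this kind of decomposition is well known~\cite{BCMV,GJMRS}. We include
a proof of the form we need.

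\begin{lemma}\label{lem:stable}
There is an absolute constant $c_3$ with the following property. In the setting of
Section~\ref{sec:reduce}, let $Z\ge2$ be an upper bound on the dimensions of $\Phi$ and
$\Psi$ and on $1/\sigma_k(\bA_\Phi)$, $1/\sigma_k(\bA_\Psi)$, $1/\zeta$ and $1/\pimin$.
Suppose that every entry of~\eqref{eq:moments} is given to within
$\delta\le Z^{-c_3}$. Then $\hat\bC_0$ has rank $k$, the $k$ leading eigenvalues of
$\tilde\bN$ are real and simple, and Steps 4 and 5 of Algorithm~\ref{alg:id} have error
at most $Z^{c_3}\delta$ in $\dmod$.
\end{lemma}
\begin{proof}
We have $k\le Z$, $\sigma_k(\bC_0)\ge Z^{-3}$ and $\|\bC_1\|\le2Z$. Both matrices are
given to within $Z\delta$ in operator norm. So $\|\hat\bC_0-\bC_0\|\le2Z\delta$, and
$\sigma_k(\hat\bC_0)\ge Z^{-3}/2$ for large $c_3$. Lemma~\ref{lem:Wedin} now gives
$\|\tilde\bN-\bN\|\le Z^{O(1)}\delta$.

The open discs of radius $\zeta/3$ about $0,\lambda_1,\dots,\lambda_k$ have disjoint
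closures. Since $\|\bQ_j\|\le Z^2$, outside these discs the resolvent
\[
 (z-\bN)^{-1}=\frac{I-\bA_\Phi\bA_\Phi^+}z+\sum_j\frac{\bQ_j}{z-\lambda_j}
\]
has norm at most $Z^{O(1)}$. For large $c_3$, the Neumann series shows that no matrix
on the segment from $\bN$ to $\tilde\bN$ has an eigenvalue outside the discs. It also
shows that the resolvents of $\bN$ and $\tilde\bN$ differ there by at most
$Z^{O(1)}\delta$.

By continuity, the disc about each $\lambda_j$ contains exactly one eigenvalue of
$\tilde\bN$, counted with multiplicity. It is real because $\tilde\bN$ is real. All
other eigenvalues lie in the disc about $0$. Integrating the resolvents around the
boundary circles gives $\|\tilde\bQ_j-\bQ_j\|\le Z^{O(1)}\delta$. So the right sides
of~\eqref{eq:recover} are computed to within $Z^{O(1)}\delta$. Division by
$\tilde\pi_j\ge1/(2Z)$ preserves this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
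In Step 1 we have $k-1\le s\le2\zeta^{-2}$. If $s=\lceil\zeta^{-2}\rceil$, then
$\Gamma_s\le e$. Otherwise $s\ge n/4$, so $\Gamma_s\le\Gamma_n^4$. In both cases
$\Lambda=O(\ln(\Gamma_n/(\zeta\pimin)))$. By Theorem~\ref{thm:features}, with
probability at least $0.98$ the feature maps satisfy the hypotheses of
Lemma~\ref{lem:stable} with $Z=(\Gamma_n/(\zeta\pimin))^{O(1)}$.

Put $\delta=\eps Z^{-c_3}/2$. There are $O(nZ^2)$ entries in~\eqref{eq:moments}, each
the mean of a variable in $[-2,2]$. By Hoeffding's inequality,
$O(\delta^{-2}\log(nZ))$ samples in Step 3 estimate all of them to within $\delta$ with
probability at least $0.99$. Each sample costs $nZ^{O(1)}$ operations.
Lemma~\ref{lem:stable} gives~\eqref{eq:goal}.

For the last assertion, fix feature maps that satisfy the hypotheses of
Lemma~\ref{lem:stable} for $(\pi,\mm)$. Consider a second model with $k$ sources,
within total variation distance $\delta/4$. Its exact moments~\eqref{eq:moments} are
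within $\delta$ of those of $(\pi,\mm)$. Run Steps 4 and 5 on them. By
Lemma~\ref{lem:stable}, the second model's matrix $\bC_0$ has rank $k$. So its weights
are positive and its mean matrices have rank $k$. By the same lemma its numbers
$\lambda_j$ are distinct. Section~\ref{sec:reduce} then shows that the output is
exactly the second model, and Lemma~\ref{lem:stable} places this output within
$\eps/2$ of $(\pi,\mm)$.
\end{proof}

\begin{proof}[Proof of the corollaries]
For $n=2k-1$ we have $\Gamma_n\le(1+(k\zeta)^{-2})^k\le(3/(k\zeta))^{2k}$, since
$k\zeta\le2$. Also $1/\zeta\le1/(k\zeta\pimin)$. This gives Corollary~\ref{cor:min}.
Corollary~\ref{cor:poly} follows from $\Gamma_n\le\exp(1/(n\zeta^2))$ and
$k\le1/\pimin$. For Corollary~\ref{cor:subset}, use $n'$ in Step 1 and choose $S$, $T$
and observable $1$ among the separated observables. The proof of
Theorem~\ref{thm:main} uses separation of no others.
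\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\ge2k-1$, $\zeta\le1/(4k)$, $\pimin\le1/(2k)$ and $0<\eps\le\zeta/2$. Suppose that
an algorithm achieves~\eqref{eq:goal} from $N$ samples, with probability at least
$0.9$, for every model in $\DD$. Then
\[
 N\ge\max\Bigl\{\frac1{16\pimin\eps^2},\ \frac{\Gamma_n^{1/48}}{30k\eps^2}\Bigr\}
 \ge\frac{\Gamma_n^{1/144}}{16\,\pimin^{1/3}\,\eps^2}.
\]
\end{theorem}

As in~\cite{GJMRS}, the hard models have identical, equally spaced rows and perturbed
weights. The perturbation matches low moments, as in~\cite{RSS}. We choose the number
of matched moments according to $n$.

\begin{proof}
Suppose that two models in $\DD$, with distributions $P$ and $P'$, are at distance at
least $2\eps$. The algorithm distinguishes them, so their $N$-fold products are at total
variation distance at least $0.8$. By Pinsker's inequality,
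\begin{equation}\label{eq:twopoint}
 N\chi^2(P'\|P)\ge N\,\mathrm{KL}(P'\|P)\ge1 .
\end{equation}
Number the sources $0,\dots,k-1$, and let $\mm_{ia}=1/2+a\zeta\in[1/2,3/4]$ for all $i$.

First give source $0$ weight $\pimin$, and give the others equal weights. Form a second
model by changing $\mm_{10}$ to $1/2-2\eps$. Both models are in $\DD$, their distance is
$2\eps$, and $\chi^2(P'\|P)\le16\pimin\eps^2$. This proves the first bound.

For the second bound put $\ell=1/(n\zeta^2)$, so that $\Gamma_n\le e^\ell$. If
$\ell<24$, it follows from the first bound. Otherwise let
$r=\min\{k-1,\lfloor\ell/24\rfloor\}\ge1$. Keep $\mm$ fixed and take
\[
 \pi_a=\frac1k,\qquad\pi'_a=\frac1k+\eta(-1)^{r-a}\binom ra,\qquad
 \eta=2\eps\Big/\binom r{\lfloor r/2\rfloor}.
\]
Since $2\eps\le\zeta\le1/(4k)$, both models are in $\DD$ and their distance is $2\eps$.
Let $P_\vartheta$ be the law of $n$ independent bits of mean $\vartheta$. Writing the
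$r$th finite difference as an integral gives
\[ P'-P=\eta\zeta^r\,\E_\vartheta[\partial_\vartheta^rP_\vartheta], \]
where $\vartheta-1/2$ is a sum of $r$ independent uniform variables on $[0,\zeta]$.

On $[1/2,3/4]$ we have $|\partial_\vartheta^2\ln P_\vartheta(x)|\le16n$. So between two
consecutive points $1/2+a\zeta$, the function $\ln P_\vartheta(x)$ exceeds its larger
endpoint value by at most $2n\zeta^2\le2$. Hence $P_\vartheta\le e^2kP$ pointwise.
Next, the identity
\[
 \frac{P_{\vartheta+z}(x)}{P_\vartheta(x)}
 =\prod_i\Bigl(1+z\frac{x_i-\vartheta}{\vartheta(1-\vartheta)}\Bigr)
\]
and the orthogonality of centered monomials give
\[
 \sum_x\frac{(\partial_\vartheta^rP_\vartheta(x))^2}{P_\vartheta(x)}
 =(r!)^2\binom nr\bigl(\vartheta(1-\vartheta)\bigr)^{-r}\le(6rn)^r .
\]
By Jensen's inequality,
\[ \chi^2(P'\|P)\le e^2k\eta^2(6rn\zeta^2)^r\le30k\eps^2(6r/\ell)^r . \]

We have $\ell/r\ge24$. If $r=\lfloor\ell/24\rfloor$, then
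$(\ell/(6r))^r\ge4^{\ell/48}\ge\Gamma_n^{1/48}$. If $r=k-1$, then $r\ge k/2$ and
$(\ell/(6r))^3\ge1+\ell/k$, so $(\ell/(6r))^r\ge\Gamma_n^{1/6}$. In both
cases~\eqref{eq:twopoint} gives the second bound. The last inequality of the theorem
follows by taking the geometric mean of the two bounds with weights $2/3$ and $1/3$,
and using $k\pimin\le1/2$.
\end{proof}

\section{Discussion}\label{sec:disc}

In the range of Theorem~\ref{thm:lower}, the upper and lower bounds agree up to a fixed
power, apart from the factors $\log n$ and $n\log n$. Thus separated product mixtures
have no superpolynomial gap between worst-case sample complexity and worst-case time
complexity, for any number of observables. In particular, if $n$, $1/\zeta$,
$1/\pimin$ and $1/\eps$ are polynomial in $k$, then identification in polynomial time
is possible exactly when $n\zeta^2=\Omega(1/\log k)$.

We have not optimized the exponent $C$. The value given by the proof is very large, and
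the algorithm is not practical as it stands. It remains open to find the best power of
$\Gamma_n$, and to decide whether a simpler procedure attains a fixed power. Our
analysis is also in real arithmetic, and we have not tracked bit complexity.

In Section~\ref{sec:cond}, separation enters only through Lemmas~\ref{lem:count}
and~\ref{lem:interp} and the bound $\zeta\le2/k$. The first lemma says that the number
of sources near a given source grows at most linearly with the radius. It would be
interesting to find the corresponding tradeoff when that number grows polynomially, as
it can for observables with larger alphabets.

\end{document}
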